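# Limiting a Sensor's Influence on Many Users at Once: A Trichotomy in Community Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An influence limiter bounds the damage that a sensor can do to a pollution map, as measured by one scoring rule. We ask what it costs to bound the damage separately for each user who acts on the map. A user takes a precaution when the expected value of a *harm function* exceeds a private cost. For finitely many pollution levels, any fixed family of rational-valued harm functions, and a constant bound on myopic damage, we determine the optimal worst-case information loss over $T$ periods. The center may choose the set of maps that it publishes, which must include its prior maps.

For a finite family, the loss is $\Theta(\sqrt T\ln T)$ if the polytope of expected harms can be described by inequalities in at most two variables each, and $\Theta(T^{2/3}(\ln T)^{1/3})$ otherwise. For every infinite family it is $\Theta(T)$.

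**Keywords:** Reputation Systems; Community Sensing; Omniprediction

## 1. INTRODUCTION

A pollution map built from private sensors serves people with different concerns. A regulator wants to know whether a legal limit is exceeded, a school may react to a lower limit, and a commuter may care about average exposure. All of them read the same map, and the center that publishes it does not know their costs.

Radanovic and Faltings [14] protect such a map with the Community Sensing Influence Limiter (CSIL). It accepts each report with a probability that depends on the sensor's reputation, and it bounds the sensor's total negative impact on one score chosen by the center. Gains and losses of different users cancel in that score. A sensor can therefore earn reputation by helping the school and spend it, indefinitely, on misleading the regulator.

We study limiters whose damage bound holds for each user separately. The difficulty comes from users who are nearly indifferent between their actions. Even a perfectly accurate report exposes them to a gamble with almost no expected profit, so a safe limiter can rarely change their decisions. Since there is only one map, this may prevent it from serving the other users.

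Our main contribution is a classification of how expensive this conflict is. For a finite family of rational-valued harm functions on finitely many levels, the possible vectors of expected harms form a polytope. We call the family *pairwise* if this polytope can be described by linear inequalities with at most two variables each. With a constant damage bound, the optimal information loss is as follows.

| Family | Example | Information loss |
|---|---|---|
| Finite and pairwise | exceedances of all limits | $\Theta(\sqrt T\ln T)$ |
| Finite, not pairwise | exceedances and the mean, on three levels | $\Theta(T^{2/3}(\ln T)^{1/3})$ |
| Infinite | all nondecreasing harms, on three levels | $\Theta(T)$ |

One algorithm, the *All-Users Influence Limiter* (AUIL), attains both sublinear rates. It publishes maps from a finite grid. The lower bounds hold for every set of publishable maps, and even for sensors that supply the exact distribution of the trusted measurement. As in [14], damage is myopic: a sensor is charged for the change that its own report makes to the map.

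## 2. PRELIMINARIES

### 2.1 Maps and Users

Let $\mathcal X$ be a finite set of pollution levels. We work at one location, where a *map* is a probability distribution $P$ on $\mathcal X$. We write $P(h)=\sum_x P(x)h(x)$.

A *harm function* is a rational-valued function $h$ on $\mathcal X$ with minimum $0$ and maximum $1$. A *family* $\mathcal H$ is a nonempty set of harm functions that does not contain both $h$ and $1-h$, since these describe the same decisions up to ties. Hence no member of $\mathcal H$ is an affine function of another.

A *user* is a pair $(h,\theta)\in\mathcal H\times[0,1]$. The user can avoid the harm $h(X)$ by paying $\theta$, and does so if $P(h)>\theta$. This gives the proper scoring rule

$$S_{h,\theta}(P,x)=\mathbf 1[P(h)>\theta]\,(h(x)-\theta).$$

A bound that holds for all users also holds for averages of their scores. For exceedance indicators, these include suitably scaled Brier, ranked probability and quantile scores [5].

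For $\mathcal H=\{h_1,\dots,h_K\}$, the *harm vector* of $P$ is $(P(h_1),\dots,P(h_K))$. These vectors form a rational polytope $\mathcal P\subseteq[0,1]^K$. The family is *pairwise* if $\mathcal P$ is an intersection of half-spaces that each involve at most two coordinates. Constants in asymptotic notation depend only on $\mathcal X$ and $\mathcal H$.

### 2.2 Limiters

A *limiter* first fixes a nonempty *menu* of maps that the center may publish. The menu may be infinite and may depend on $T$. For a given sensor, each period $t=1,\dots,T$ has three steps.

1. The limiter sees the *old map* $P_t$, which belongs to the menu. It also sees the *proposed map* $Q_t$, which a black box model computes using the sensor's report.
2. It chooses a distribution $\pi_t$ over the menu and publishes $R_t\sim\pi_t$.
3. It receives the trusted measurement $X_t$.

The old map is the center's prior or the result of earlier reports, so we allow it to be any element of the menu. With many sensors and locations, the center runs one copy per sensor and location. It updates a copy only when a trusted measurement arrives at that location.

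### 2.3 Myopic Impact and Information Loss

Following [14], the *myopic impact* on a user with score $S$ is

$$\bar\Delta_t=\mathbb E_{R\sim\pi_t}S(R,X_t)-S(P_t,X_t).$$

A limiter is *$\rho_0$-safe* if $\sum_{t\le t'}\bar\Delta_t\ge-\rho_0$ for every user, every $t'\le T$ and every input sequence. If the limiter remembers its earlier coin flips, we take $\pi_t$ to be the law of $R_t$ for the given inputs, averaged over those flips.

The user's *information loss* is

$$\sum_{t=1}^T\big[S(Q_t,X_t)-\mathbb E_{R\sim\pi_t}S(R,X_t)\big].$$

A sensor is *accurate* if $X_t$ has distribution $Q_t$, given the past and $(P_t,Q_t)$. In that case, the expected loss of user $(h,\theta)$ in one period is $|Q_t(h)-\theta|$ times the probability that $R_t$ and $Q_t$ induce different actions. In particular, it is nonnegative.

The *loss of a limiter* is the supremum of the expected information loss over users, old maps and accurate sensors. We write $L_{\mathcal H}(T,\rho_0)$ for its infimum over all $\rho_0$-safe limiters.

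## 3. RELATED WORK

Influence limiting is due to Resnick and Sami [15], who also studied its information cost [16]. CSIL [14] adapts it to black box models and to any one bounded score. In online learning, [6, 9, 17] obtain constant regret to a distinguished strategy together with nearly optimal regret to other strategies. These guarantees concern a single loss function.

Omniprediction [7] and U-calibration [11] serve many decision makers with one forecast. Nearly optimal online rates are known for binary outcomes [13], and there are extensions to multiclass outcomes [8] and quantiles [10]. These results allow the regret to each benchmark to grow with $T$, so they do not give a constant damage bound. The effect of a forecast update on downstream users is also considered in [4]. To our knowledge, the dependence of the rate on the geometry of $\mathcal P$ has not appeared before. The same three exponents occur in partial monitoring [2], where they result from limited feedback. Here every outcome is observed.

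We borrow three techniques: the minimax approach to multi-objective forecasting (see, e.g., [12]), the cone decomposition behind proximity theorems in integer programming [3], and the link between medians and two-variable constraints [1].

### 3.1 One Reputation per Sensor

CSIL accepts a proposal with probability $\rho/(1+\rho)$. It then multiplies the reputation $\rho$ by $1+score/2$, where $score\in[-1,1]$ is the scaled improvement of the proposed map over the old one. A variant of the *Cover* strategy of [14] shows that this does not protect individual users.

**PROPOSITION 1.** *Let $\mathcal X=\{0,1,2\}$, and let CSIL use any bounded strictly proper scoring rule. On some input sequence, its total impact on the user $(\mathbf 1[x\ge2],1/2)$ decreases linearly in $T$.*

PROOF. Every proposal is the point mass at $0$. In an ordinary period, the old map is the point mass at $1$ and $X_t=0$. The score is a constant $g>0$, and the user is unaffected. In a cover period, the old map is the point mass at $2$ and $X_t=2$, so acceptance costs the user $1/2$.

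Choose $n$ with $(1+g/2)^n\ge4$, and repeat blocks of $n$ ordinary periods followed by one cover period. The reputation at least doubles in each block, so the acceptance probability tends to $1$. □

### 3.2 Accepting or Discarding

No other way of computing the acceptance probability solves this problem. We use the following lemma here and in Section 5.

**LEMMA 1.** *Let $B_t=B_{t-1}+w_t\zeta_t$, for $t=1,\dots,\tau$, be a nonnegative process with $\mathbb E B_0\le\rho$, where $\rho\ge1$. Suppose that $w_t\in[0,1]$ is determined by the past. Suppose also that $|\zeta_t|\le1$, with conditional mean $0$ and conditional variance at least $v>0$. Then $\bar w=\frac1\tau\sum_t w_t$ satisfies*

$$\mathbb E\bar w\le3v^{-1/2}(\rho^2/\tau)^{1/3}.$$

PROOF. Put $M=(\rho\tau)^{1/3}\ge1$. Let $\tau'$ be the first time $t\ge0$ with $B_t\ge M$, or $\tau$ if there is none. Since $B$ is a nonnegative martingale, it reaches $M$ with probability at most $\rho/M$. Either $\tau'=0$ or $B_{\tau'}\le M+1\le2M$, so

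$$v\,\mathbb E\sum_{t\le\tau'}w_t^2\le\mathbb E[B_{\tau'}^2-B_0^2]\le2M\,\mathbb EB_{\tau'}\le2M\rho.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\bar w\le\frac\rho M+\sqrt{\frac{2M\rho}{v\tau}}=\big(1+\sqrt{2/v}\big)(\rho^2/\tau)^{1/3}.$$

The claim follows because $v\le1$. □

**PROPOSITION 2.** *A $1$-safe limiter that always publishes either $P_t$ or $Q_t$ has loss at least $\frac T2(1-6T^{-1/3})$.*

PROOF. Fix $h\in\mathcal H$. Such a limiter has no restriction on its maps, so we may repeat an old map with $P(h)=0$ and an accurate proposal under which $h(X)$ is a fair coin. Let $w_t$ be the acceptance probability. Safety for $\theta\uparrow1/2$ shows that $1+\sum_{t\le t'}w_t(h(X_t)-1/2)$ is nonnegative. Lemma 1 with $v=1/4$ gives $\mathbb E\bar w\le6T^{-1/3}$. The user $(h,0)$ loses $(1-w_t)/2$ per period in expectation. □

The same proof applies to any menu that contains these two maps. A useful limiter must therefore be able to publish maps other than the two that it is offered.

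## 4. ALL-USERS INFLUENCE LIMITER

Let $\mathcal H=\{h_1,\dots,h_K\}$, and let $N\ge2$ be a multiple of the denominators of all values $h_z(x)$. The menu contains one map for each point of the grid

$$\mathcal G=\mathcal P\cap N^{-1}\mathbb Z^K.$$

The grid contains the vertices of $\mathcal P$. We identify maps with their harm vectors. The old map is $p\in\mathcal G$, the proposal is $q$, and $\hat q$ is a grid point nearest to $q$ in the maximum norm.

**Cells.** A *cell* $i=(z,j)$ consists of the users $(h_z,\theta)$ with $\theta\in[(j-1)/N,j/N)$. There are $m=KN$ cells. Users with $\theta=1$ never act and can be ignored. Put

$$c_i=\frac{j-1/2}{N},\qquad\chi_i(r)=\mathbf 1[r_z>c_i],\qquad\sigma_i=1-2\chi_i(p).$$

At a grid point $r$, all users in cell $i$ take the action $\chi_i(r)$. We say that $r$ *crosses* $i$ if $\chi_i(r)\ne\chi_i(p)$. The sign $\sigma_i$ gives the direction of such a crossing.

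For a distribution $\pi$ on $\mathcal G$, let $w_i$ be the probability of crossing $i$, and define

$$g_i(x)=\sigma_i(h_z(x)-c_i)-\frac1{2N},\qquad\ell_i(x)=\big(\chi_i(\hat q)-\mathbb E_\pi\chi_i(r)\big)(h_z(x)-c_i).$$

Both lie in $[-1,1]$. Crossing $i$ gives every user in the cell a gain of at least $g_i(x)$.

**Potential.** Each cell has a reputation $\rho_i$ and a deficit $D_i$. The parameters are a rate $\eta\in(0,1/2]$ and weights $\alpha_{ik}>0$ with $\sum_k\alpha_{ik}\le1/2$ for each $i$. Define

$$\Phi(\rho,D)=\sum_i e^{\eta D_i}\prod_k\psi(\rho_k)^{\alpha_{ik}},\qquad\psi(\rho)=1+\frac{4N}{\rho}.$$

The weight $\alpha_{ik}$ lets growth in the reputation of cell $k$ offset a deficit of cell $i$.

```
Data: initial reputation ρ0 > 0, grid G, parameters η and α
begin
    for each cell i do  ρ_i ← ρ0;  D_i ← 0
    for t = 1 to T do
        Receive the old map p and the proposal q; round q to G
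        Among distributions π on G with w_k ≤ ρ_k/4 for all k,
            choose one minimizing
            max over x of Φ( (ρ_k + w_k·g_k(x))_k , (D_i + ℓ_i(x))_i )
        Publish r ~ π
        Receive X_t
        for each cell i do
            ρ_i ← ρ_i + w_i·g_i(X_t);  D_i ← D_i + ℓ_i(X_t)
    end
end
```
**Algorithm 1: All-Users Influence Limiter**

The feasible set is compact and convex, and it contains the point mass at $p$. Since $\ln\psi$ is convex, the updated potential is continuous and convex in $\pi$ on this set. Each report thus requires one black box query and one convex program with at most $(N+1)^K$ variables.

### 4.1 Theoretical Analysis

**THEOREM 1.** *(Limited Damage) AUIL is $\rho_0$-safe.*

PROOF. Since $w_i\le\rho_i/4$ and $g_i\ge-1$, reputations stay positive. The impact on a user in cell $i$ is $w_i\sigma_i(h_z(X_t)-\theta)\ge w_ig_i(X_t)$. At any time, the total impact is therefore at least $\rho_i-\rho_0>-\rho_0$. □

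To bound the information loss, we must approach a target map without disturbing the users who are nearly indifferent at that target. We say that $r$ is *between* $p$ and $y$ if each $r_z$ lies in the closed interval with endpoints $p_z$ and $y_z$.

**LEMMA 2.** *There is a constant $C_0\ge1$ with the following property. For all $p\in\mathcal G$, $y\in\mathcal P$ and $\delta\ge1/N$, some $r\in\mathcal G$ between $p$ and $y$ satisfies*

$$\|r-y\|_\infty\le C_0\delta,\qquad\text{and}\qquad|r_z-y_z|\ge\delta\ \text{ whenever }r_z\ne p_z.$$

PROOF. Describe $\mathcal P$ by finitely many inequalities with integer normals $A_l$, including the unit vectors. Prescribing a weak sign for every $A_l\cdot u$ defines a rational polyhedral cone of vectors $u$. These finitely many cones cover $\mathbb R^K$. Fix a finite set of integer generators for each, and let $V\ge1$ bound their maximum norms.

By Carathéodory's theorem, $y-p=\sum_n\lambda_nu_n$, where $\lambda_n\ge0$ and the $u_n$ are at most $K$ generators of one cone. Set

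$$\lambda_n'=\lfloor N(\lambda_n-\delta)^+\rfloor/N,\qquad r=p+\sum_n\lambda'_nu_n.$$

For each $l$, the numbers $A_l\cdot u_n$ have a common weak sign. Hence $A_l\cdot r$ lies between $A_l\cdot p$ and $A_l\cdot y$. It follows that $r\in\mathcal G$ and that $r$ is between $p$ and $y$.

Since $0\le\lambda_n-\lambda'_n\le2\delta$, the distance bound holds with $C_0=2KV$. If $r_z\ne p_z$, then some $n$ has $\lambda_n'>0$ and $u_{n,z}\ne0$. The common sign then gives $|y_z-r_z|\ge(\lambda_n-\lambda_n')|u_{n,z}|\ge\delta$. □

In particular, $\|\hat q-q\|_\infty\le C_0/N$.

Next we reduce the analysis to the case where the distribution of $X_t$ is known. Suppose that this distribution has harm vector $y$. For a cell $i=(z,j)$, define

$$\mu_i=\mathbb E g_i(X)=\sigma_i(y_z-c_i)-\frac1{2N},\qquad b_i=\frac{\rho_i\mu_i^+}{4},$$

$$e_i=|y_z-c_i|\cdot\Pr_\pi[\chi_i(r)\ne\chi_i(y)].$$

The margin $\mu_i$ is the signed distance by which $y_z$ lies beyond the end of the cell that is farther from $p_z$. Thus the point in Lemma 2 crosses only cells with margin at least $\delta$.

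Call $\pi$ *prudent* if $w_k\le b_k$ for all $k$. Prudent distributions are feasible in Algorithm 1, because $\mu_k\le1$. Call a cell $k$ *saturated* if $\mu_k\ge1/N$ and $w_k=b_k$.

**LEMMA 3.** *Let $\gamma\ge0$. Suppose that for all $p\in\mathcal G$, $y\in\mathcal P$ and positive reputations, some prudent $\pi$ satisfies*

$$\eta e_i\le\eta\gamma+\frac1{12}\sum_{k\text{ saturated}}\alpha_{ik}\mu_k^2\qquad\text{for every cell }i.\tag{1}$$

*Then on every input sequence, the final deficits of AUIL satisfy*

$$D_i\le(\gamma+2\eta)T+\frac1\eta\ln\Big(m\sqrt{1+4N/\rho_0}\Big).$$

PROOF. Fix a period and a distribution $\nu$ of $X$, and take the corresponding prudent $\pi$. Put $f_k=w_k/\rho_k\le\mu_k^+/4$. The update multiplies $\psi(\rho_k)$ by

$$\phi_k=1+\frac{4N}{4N+\rho_k}\Big(\frac1{1+f_kg_k(X)}-1\Big).$$

For $|s|\le1/4$ we have $\frac1{1+s}-1\le-s+\frac43s^2$. The bracket therefore has expectation at most $-f_k\mu_k+\frac43f_k^2\le0$, so $\mathbb E_\nu\phi_k\le1$.

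If $k$ is saturated, then $f_k=\mu_k/4$ and $\rho_k=4w_k/\mu_k\le4N$. In that case $\mathbb E_\nu\phi_k\le1-\mu_k^2/12$.

By the weighted AM–GM inequality, the $i$-th term of $\Phi$ is multiplied by

$$e^{\eta\ell_i}\prod_k\phi_k^{\alpha_{ik}}\le1+\tfrac12(e^{2\eta\ell_i}-1)+\sum_k\alpha_{ik}(\phi_k-1).$$

We have $\frac12(e^{2\eta\ell_i}-1)\le\eta\ell_i+2\eta^2$. Also $\mathbb E_\nu\ell_i\le e_i$, because $\chi_i(\hat q)(y_z-c_i)\le\chi_i(y)(y_z-c_i)$. By (1), the updated potential $\Phi'$ satisfies

$$\mathbb E_\nu\Phi'\le(1+\eta\gamma+2\eta^2)\Phi.$$

The left side is continuous, convex in $\pi$ and linear in $\nu$, and both variables range over compact convex sets. By the minimax theorem [18], a single feasible $\pi$ achieves this bound for every outcome. Hence so does the choice of AUIL.

Initially $\Phi\le m\sqrt{\psi(\rho_0)}$, and $e^{\eta D_i}\le\Phi$ at all times because $\psi\ge1$. Taking logarithms after $T$ periods proves the claim. □

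**THEOREM 2.** *(Bounded Information Loss) Let $\mathcal H$ be finite and $0<\rho_0\le1$. For suitable $\eta$ and $\alpha$, on every input sequence, every user's information loss under AUIL relative to the rounded proposals $\hat q$ is at most*

*(a) $O\big(T/N+N^2\ln(N/\rho_0)\big)$ in general;*

*(b) $O\big(T/N+N\ln N\,\ln(N/\rho_0)\big)$ if $\mathcal H$ is pairwise.*

*For an accurate sensor, the same bounds hold in expectation relative to the unrounded proposals.*

PROOF. Relative to the rounded proposals, a user in cell $i$ loses at most $D_i+T/(2N)$. For an accurate sensor, rounding adds at most $\|q-\hat q\|_\infty\le C_0/N$ per period in expectation. It remains to verify (1) and apply Lemma 3.

**(a)** Take $\eta=N^{-2}$ and $\alpha_{ik}=1/(2m)$. For $n\ge0$, let $r^n$ be the point given by Lemma 2 for $\delta_n=2^n/N$. Let $\beta_n$ be the smallest $b_k$ among the cells crossed by $r^n$, or $\infty$ if there are none. Choose the least $n$ with $\beta_n\ge1$. It exists because $r^n=p$ once $\delta_n>1$.

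If $n=0$, publish $r^0$. This is prudent, and $e_i\le C_0/N$ for all $i$.

Otherwise, publish $r^{n-1}$ with probability $\beta_{n-1}<1$, and $r^n$ with the remaining probability. Cells crossed by $r^n$ have $b_k\ge1$, and cells crossed only by $r^{n-1}$ have $w_k=\beta_{n-1}\le b_k$. So this choice is prudent.

A cell $k$ attaining $\beta_{n-1}$ is not crossed by $r^n$. It is therefore saturated, with $\mu_k\ge\delta:=\delta_{n-1}$. Both possible maps are within $2C_0\delta$ of $y$, so

$$\eta e_i\le2\eta C_0\delta\le24C_0^2m\eta^2+\frac{\delta^2}{24m}.$$

Thus (1) holds with $\gamma=(C_0+24C_0^2K)/N$, which proves (a).

**(b)** We proceed in four steps.

*Medians.* The polytope $\mathcal P$ is closed under the coordinatewise median of three points. To see this, consider a valid inequality $a_1y_1+a_2y_2\le a_0$. At least two of the three points have $a_1y_1$ at or above its median value, and the same holds for $a_2y_2$. One point has both properties, so the median satisfies the inequality.

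Let $\mathcal D$ be the set of grid points between $p$ and $y$. For $r,r'\in\mathcal D$, the points $\operatorname{med}(r,r',y)$ and $\operatorname{med}(r,r',p)$ take each coordinate from $r$ or $r'$. They therefore belong to $\mathcal D$. They cross, respectively, the union and the intersection of the sets of cells crossed by $r$ and $r'$.

*Guards.* Call cell $i$ *urgent* if $\mu_i\ge C_0/N$. For such a cell, Lemma 2 with $\delta=\mu_i/C_0$ gives a point of $\mathcal D$ that crosses $i$. Let $\Gamma_i$ be the set of cells crossed by every point of $\mathcal D$ that crosses $i$. We call these cells the *guards* of $i$. By closure under intersection, some point of $\mathcal D$ crosses exactly $\Gamma_i$. The point from Lemma 2 shows that

$$\mu_k\ge\mu_i/C_0\ge1/N\qquad\text{for all }k\in\Gamma_i.\tag{2}$$

*Location of the guards.* Let $i$ and $k$ be cells in coordinates $z$ and $z'$. For $\theta\in[0,1]$, let $F^-(\theta)$ and $F^+(\theta)$ be the minimum and maximum of $s_{z'}$ over $s\in\mathcal P$ with $s_z=\theta$. These functions are continuous and piecewise linear. Let $C_1$ be a Lipschitz constant that works for all pairs $z,z'$. Define

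$$d_{ik}=\frac1N+\min_\pm|c_k-F^\pm(c_i)|.$$

This quantity does not depend on $p$ or $y$. With $C_2=3+2C_0C_1$, we claim that

$$d_{ik}\le C_2\mu_k\qquad\text{for urgent }i\text{ and }k\in\Gamma_i.\tag{3}$$

Suppose $\sigma_k=1$; the other case is symmetric, with $F^+$ in place of $F^-$. Choose $s\in\mathcal P$ with $s_z=y_z$ and $s_{z'}=F^-(y_z)$. The point $s'=\operatorname{med}(p,y,s)\in\mathcal P$ is between $p$ and $y$, and $s'_z=y_z$.

Apply Lemma 2 to $p$, $s'$ and $\delta=1/N$. The resulting point $r$ lies in $\mathcal D$ and satisfies $|r_z-y_z|\le C_0/N\le\mu_i$. It crosses $i$, and hence also $k$, so $p_{z'}<c_k<r_{z'}\le s'_{z'}$. Since $s'_{z'}$ is a median, this forces $s_{z'}>c_k$. Therefore

$$c_k<F^-(y_z)\le y_{z'}\le c_k+2\mu_k.$$

By (2), we also have $|y_z-c_i|\le2\mu_i\le2C_0\mu_k$ and $1/N\le\mu_k$. The Lipschitz bound now gives (3).

*The response.* Set

$$\eta=\frac1{192\,C_0C_2KN(1+\ln N)},\qquad\alpha_{ik}=\frac{24\,C_0C_2\,\eta}{d_{ik}}.$$

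In each coordinate, we sum a harmonic series on both sides of the two values $F^\pm(c_i)$. This gives $\sum_k1/d_{ik}\le4KN(1+\ln N)$, so $\sum_k\alpha_{ik}\le1/2$.

For urgent $i$, put $\beta_i=\min(1,\min_{k\in\Gamma_i}b_k)$. Draw $U$ uniformly from $[0,1)$, and publish the point of $\mathcal D$ that crosses the union of the sets $\Gamma_i$ with $\beta_i>U$. If the union is empty, this point is $p$. Then

$$w_k=\max\{\beta_i:k\in\Gamma_i\}\le b_k,$$

with $\max\emptyset=0$, so the response is prudent.

We check (1) for each cell $i$.

- If $\chi_i(y)=\chi_i(p)$, then $\mu_i<0$, so $w_i=0$ and $e_i=0$.
- If $\chi_i(y)\ne\chi_i(p)$ and $i$ is not urgent, then $e_i\le(C_0+1)/N$.
- If $i$ is urgent and $\beta_i=1$, then $w_i=1$ and $e_i=0$.
- If $i$ is urgent and $\beta_i<1$, take a guard $k$ with $b_k=\beta_i$. It has $w_k\ge\beta_i$, so it is saturated. By (2) and (3),
$$\tfrac1{12}\alpha_{ik}\mu_k^2\ge2C_0\eta\mu_k\ge2\eta\mu_i\ge\eta e_i.$$

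Thus (1) holds with $\gamma=(C_0+1)/N$, which proves (b). □

The two cases differ in which cells can hold a user back. A guard with margin $\mu$ needs about $\mu^{-2}$ periods to multiply its reputation by a constant, and it costs the waiting user $O(\mu)$ per period. In a pairwise family, guards with small margins lie near a few fixed positions, so these costs form a harmonic sum. In other families, a constant fraction of all cells can in turn block the same user, as the proof of Theorem 4 shows.

## 5. LOWER BOUNDS

We now consider arbitrary limiters with arbitrary menus. In all instances below, the pairs $(P_t,Q_t)$ are fixed in advance and the measurements $X_t\sim Q_t$ are independent. A *phase* is a run of periods with the same pair $(P,Q)$. Unused final periods are filled with any accurate proposals, which cannot reduce the expected loss.

### 5.1 Dense Menus and Frozen Maps

A limiter with small loss needs a rich menu.

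**LEMMA 4.** *Suppose that a limiter has loss at most $L$. Let $h_1,\dots,h_K\in\mathcal H$ and $\kappa>2KL/T$. For every map $Q$, the menu contains a map $P$ with $|P(h_z)-Q(h_z)|\le\kappa$ for all $z$.*

PROOF. Suppose not, and propose $Q$ in every period. Consider those users $(h_z,Q(h_z)\pm\kappa)$ whose costs lie in $[0,1]$. Every map in the menu induces the wrong action for one of them, at an expected cost of $\kappa$. These at most $2K$ users lose at least $\kappa T>2KL$ in total, a contradiction. □

A rich menu, however, offers many old maps at which the sensor has not yet earned any reputation. Call $h$ *fresh* in a phase with old map $P$ if, in every earlier period $t$,

$$\operatorname{sign}(P_t(h)-P(h))=\operatorname{sign}(Q_t(h)-P(h)).$$

**LEMMA 5.** *Consider a $\rho$-safe limiter with $\rho\ge1$, and a phase $(P,Q)$ of length $\tau$ in which $h\in\mathcal H$ is fresh. Suppose that $\operatorname{Var}_Qh\ge v>0$ and $\mu:=|Q(h)-P(h)|\le v/2$. Then the expected fraction of periods in the phase with $R_t(h)\ne P(h)$ is at most*

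$$6v^{-1/4}e^{\mu^2\tau/v}(\rho^2/\tau)^{1/6}.$$

PROOF. Put $\theta=P(h)$. The variance bound gives $Q(h)\in[v,1-v]$, so $\theta\in(0,1)$. For $\sigma\in\{-1,1\}$, define

$$w_t=\Pr_{R\sim\pi_t}[\sigma(R(h)-\theta)>0],\qquad\zeta_t=\sigma(h(X_t)-\theta),$$

$$B_{t'}=\rho+\sum_{t\le t'}\big(w_t-\mathbf 1[\sigma(P_t(h)-\theta)>0]\big)\zeta_t.$$

For $\sigma=1$, the sum is the total impact on $(h,\theta)$. For $\sigma=-1$, it is the limit of the total impact on $(h,\theta')$ as $\theta'\uparrow\theta$. Hence $B$ is nonnegative on every input sequence.

By freshness, each increment before the phase has nonpositive expectation. Thus $\mathbb EB\le\rho$ when the phase begins. During the phase, the increments are $w_t\zeta_t$.

We remove their drift by a change of measure. Put

$$s(x)=\frac{(Q(h)-\theta)(h(x)-Q(h))}{\operatorname{Var}_Qh},\qquad Q'(x)=Q(x)(1-s(x)).$$

Then $|s|\le1/2$ and $Q(s)=0$, so $Q'$ is a distribution. It satisfies $Q'(h)=\theta$ and $\operatorname{Var}_{Q'}h\ge v/2$. Moreover,

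$$\mathbb E_{Q'}(Q/Q')^2=\mathbb E_Q\frac1{1-s}\le1+2\mathbb E_Qs^2\le e^{2\mu^2/v}.$$

Let $\mathbb E'$ denote expectation when the measurements of this phase are drawn from $Q'$, with everything else unchanged. Let $\bar w$ be the average of $w_t$ over the phase. Lemma 1 gives $\mathbb E'\bar w\le9v^{-1/2}(\rho^2/\tau)^{1/3}$. By Cauchy–Schwarz and $\bar w^2\le\bar w$,

$$\mathbb E\bar w\le e^{\mu^2\tau/v}\sqrt{\mathbb E'\bar w}.$$

Summing over the two signs proves the claim. □

For $\rho=1$, the bound is at most $6v^{-1/4}\tau^{-1/12}$ whenever

$$\mu^2\tau\le\tfrac v{12}\ln\tau.\tag{4}$$

In the next three proofs, $\epsilon$ is a sufficiently small constant and $T$ is then taken sufficiently large.

### 5.2 Finite Families

**THEOREM 3.** *(Any Family) For every family, $L_{\mathcal H}(T,1)=\Omega(\sqrt T\ln T)$.*

PROOF. Suppose that a $1$-safe limiter has loss at most $\epsilon\sqrt T\ln T$. Fix $h\in\mathcal H$, and put $\kappa=3\epsilon\ln T/\sqrt T$ and $c=1/4500$.

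We run one phase for each integer $d\in[T^{1/8},T^{1/4}]$, in increasing order. By Lemma 4, we can choose its old map with

$$\big|P(h)-(\tfrac12-3d\kappa)\big|\le\kappa.$$

Under its proposal, $h(X)$ is a Bernoulli variable with mean $\frac12+d\kappa$. Its length is $\tau_d=\lfloor c\ln T/(d\kappa)^2\rfloor$. Each $\tau_d$ is at least $T^{1/3}$, and $\sum_d\tau_d=o(T)$.

The old values $P(h)$ strictly decrease, and all proposals have mean above $1/2$. Hence $h$ is fresh in every phase. We have $\mu\le5d\kappa=o(1)$, and we can take $v=1/5$. Condition (4) holds because $\mu^2\tau_d\le25c\ln T=\frac1{180}\ln T$.

By Lemma 5, $R_t(h)=P(h)<1/2$ in an expected fraction at least $1/2$ of each phase. The user $(h,1/2)$ therefore loses at least

$$\sum_d\frac{d\kappa\tau_d}2\ge\frac{c\ln T}{4\kappa}\sum_d\frac1d\ge\frac{c\ln^2T}{36\kappa}=\frac{c}{108\epsilon}\sqrt T\ln T.$$

This is a contradiction when $\epsilon^2<c/108$. □

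A constraint on three coordinates allows a stronger construction. We can slide the old map along two of them while the third stays near one user's cost.

**THEOREM 4.** *(Non-pairwise Families) If $\mathcal H$ is finite and not pairwise, then $L_{\mathcal H}(T,1)=\Omega(T^{2/3}(\ln T)^{1/3})$.*

PROOF. *Geometry.* We first find a valid inequality $a\cdot y\le a_0$ for $\mathcal P$ whose support $Z$ has at least three elements, and whose tight face $F$ has two properties:

1. The projection of $F$ onto the coordinates in $Z$ has dimension $|Z|-1$.
2. Near each relative interior point of $F$, the polytope $\mathcal P$ coincides with $\{y\in\operatorname{aff}\mathcal P:a\cdot y\le a_0\}$.

If $\mathcal P$ is full-dimensional, one of its facet inequalities has at least three variables, and that facet has both properties.

Otherwise, take a nontrivial equation $a\cdot y=a_0$ that holds on $\mathcal P$ and has minimal support, so that $F=\mathcal P$. No harm function is constant and no two are affinely related, so $|Z|\ge3$. A second independent equation supported on $Z$ would let us eliminate a variable, contradicting minimality. This gives property 1, and property 2 is immediate.

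Normalize so that $\sum_z|a_z|=1$, and assume $1,2,3\in Z$. By property 1, there are vectors $u,u'$ parallel to $F$ with

$$a_1u_1=1,\quad a_2u_2=-1,\qquad a_2u_2'=1,\quad a_3u_3'=-1,$$

whose other coordinates in $Z$ are zero.

Let $Q^0$ be uniform on the levels whose harm vectors lie in $F$. Its harm vector $o$ lies in the relative interior of $F$. By property 1, every $h_z$ with $z\in Z$ has positive variance under $Q^0$.

By property 2, $o$ has an open neighborhood $W$ such that $2y-o\in\mathcal P$ for all $y\in W\cap\operatorname{aff}\mathcal P$ with $a\cdot y\le a_0$. Each such $y$ is the harm vector of a map $Q\ge Q^0/2$. These maps satisfy $\operatorname{Var}_Qh_z\ge v$ for all $z\in Z$, where $v>0$ is a constant.

Fix $c_1\in(0,1]$ with $o+[0,3c_1]u'\subset W$, and put $c_2=|a_2|\sqrt{v/24}$.

*The instance.* Put $\omega=(\ln T/T)^{1/3}$, and suppose that a $1$-safe limiter has loss at most $\epsilon\omega T$. Set

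$$\kappa=3K\epsilon\omega,\qquad\delta=c_2\sqrt{\frac{\ln T}{\kappa T}}=\frac{c_2\,\omega}{\sqrt{3K\epsilon}}.$$

For small $\epsilon$ we have $\delta\ge4\kappa$. We run phases $d=1,\dots,\lfloor c_1/\kappa\rfloor$, each of length $\tau=\lfloor\kappa T\rfloor\ge\sqrt T$. Together they occupy between $c_1T/2$ and $T$ periods.

By Lemma 4, we can choose the old map of phase $d$ with a harm vector $p^d$ such that

$$\|p^d-(o+3d\kappa u')\|_\infty\le\kappa.$$

Put $q^d=p^d+\delta u$. For large $T$, this point lies in $W\cap\operatorname{aff}\mathcal P$, and $a\cdot q^d=a\cdot p^d\le a_0$. As the proposal, we take a map $Q\ge Q^0/2$ with harm vector $q^d$.

*Frozen coordinates.* For $z\in Z\setminus\{1,2\}$, we always have $p_z^d=q_z^d$, so $h_z$ is fresh with $\mu=0$. The numbers $a_2p_2^d$ strictly increase with $d$, and $a_2q_2^d=a_2p_2^d-\delta$. Hence $h_2$ is also fresh in every phase. Its gap $\mu=\delta/|a_2|$ tends to $0$, and

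$$\mu^2\tau\le\tfrac v{24}\ln T\le\tfrac v{12}\ln\tau.$$

By Lemma 5 and a union bound, in an expected fraction at least $1/2$ of each phase, the published harm vector $r$ has $r_z=p_z^d$ for all $z\in Z\setminus\{1\}$.

*The loss.* The point $o+3d\kappa u'$ lies on the hyperplane $a\cdot y=a_0$ and has first coordinate $o_1$. In each of the periods just described, we therefore have

$$a_1r_1\le a_0-\sum_{z\in Z\setminus\{1\}}a_zp_z^d\le a_1o_1+\kappa,\qquad a_1q_1^d\ge a_1o_1+\delta-\kappa.$$

Define $\theta$ by $a_1\theta=a_1o_1+\delta/2$. It does not depend on $d$. It lies strictly between $r_1$ and $q_1^d$, and $|q^d_1-\theta|\ge\delta/4$. The user $(h_1,\theta)$ thus loses at least

$$\frac{c_1T\delta}{16}=\frac{c_1c_2}{16\sqrt{3K\epsilon}}\,\omega T.$$

The constants $c_1$ and $c_2$ do not depend on $\epsilon$. For small $\epsilon$, the loss exceeds $\epsilon\omega T$, a contradiction. □

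### 5.3 Infinite Families

**THEOREM 5.** *(Infinite Families) If $\mathcal H$ is infinite, there is $\epsilon>0$ such that, for all large $T$, every $\epsilon\sqrt T$-safe limiter has loss greater than $\epsilon T$.*

PROOF. By compactness, $\mathcal H$ contains distinct functions $h_n$ that converge to a function $h_\infty$ with minimum $0$ and maximum $1$. The spaces $\operatorname{span}(1,h_n,h_{n+1},\dots)$ are nested and finite-dimensional. After dropping initial terms, we may assume that they all equal one space $V$, of dimension $k+1$.

At most two harm functions lie in $\operatorname{span}(1,h_\infty)$, so some term $h^*$ of the sequence lies outside it. Let $U$ be the uniform distribution on $\mathcal X$. Choose a signed measure $\lambda$ with

$$\lambda(1)=\lambda(h_\infty)=0,\qquad\lambda(h^*)>0,\qquad|\lambda|\le U/4.$$

Suppose that an $\epsilon\sqrt T$-safe limiter has loss at most $\epsilon T$. Fix a basis of $V$ consisting of $1$ and $k$ terms of the sequence. By Lemma 4, the menu contains a map $P$ whose values on this basis are within $3k\epsilon$ of those of $U$.

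The linear map that sends a signed measure to its values on the basis is onto, so it has a linear right inverse. For small $\epsilon$, there is consequently a distribution $\tilde P\ge\frac34U$ that agrees with $P$ on $V$. Put $Q=\tilde P+\lambda$. Then $Q\ge U/2$, so every harm function has variance at least $v=1/(4|\mathcal X|)$ under $Q$.

Run a single phase $(P,Q)$ of length $T$, in which every function is fresh. We have $\lambda(h_n)\to0$, and every tail of the sequence spans $V$ together with $1$. Hence $V$ has a second basis $1,h'_1,\dots,h_k'$ with $h'_l\in\mathcal H$ and

$$|Q(h'_l)-P(h'_l)|=|\lambda(h'_l)|\le1/T.$$

By Lemma 5, the expected fraction of periods in which $R_t$ and $P$ differ on this basis is at most $6kv^{-1/4}e^{1/(vT)}\epsilon^{1/3}\le1/2$.

In all other periods, $R_t$ agrees with $P$ on $V$, and in particular on $h^*$. The user $(h^*,P(h^*)+\lambda(h^*)/2)$ therefore loses at least $\lambda(h^*)T/4$. This exceeds $\epsilon T$ for small $\epsilon$, a contradiction. □

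### 5.4 The Trichotomy

**THEOREM 6.** *(Classification) Fix a finite set of levels and a family $\mathcal H$ of rational-valued harm functions. Uniformly for $1/T\le\rho_0\le1$,*

$$L_{\mathcal H}(T,\rho_0)=\begin{cases}\Theta(\sqrt T\ln T)&\text{if }\mathcal H\text{ is finite and pairwise},\\ \Theta(T^{2/3}(\ln T)^{1/3})&\text{if }\mathcal H\text{ is finite and not pairwise},\\ \Theta(T)&\text{if }\mathcal H\text{ is infinite}.\end{cases}$$

PROOF. For the first two upper bounds, apply Theorems 1 and 2 with $N=\Theta(\sqrt T/\ln T)$ and $N=\Theta((T/\ln T)^{1/3})$, respectively. For the third, never change the map. The lower bounds follow from Theorems 3–5, since $L_{\mathcal H}$ is nonincreasing in $\rho_0$. □

Three examples illustrate the criterion.

**Exceedances.** On the levels $\{0,\dots,K\}$, the functions $\mathbf 1[x\ge z]$ for $z=1,\dots,K$ give $\mathcal P=\{1\ge y_1\ge\dots\ge y_K\ge0\}$. This family is pairwise, so the loss is $\Theta(\sqrt T\ln T)$.

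**Adding the mean.** On $\{0,1,2\}$, add the function $x/2$ to the two exceedances. Then $y_3=(y_1+y_2)/2$ on $\mathcal P$. The points $(0,0,0)$, $(1,0,\frac12)$ and $(\frac12,\frac12,\frac12)$ lie in $\mathcal P$, but their median $(\frac12,0,\frac12)$ does not. The family is therefore not pairwise. The exponent rises to $2/3$, although the exceedance probabilities already determine the mean.

**Individual levels.** On $\{0,1,2,3\}$, the indicators of levels $1$, $2$ and $3$ give a full-dimensional polytope with the facet $y_1+y_2+y_3\le1$. The exponent is again $2/3$. Thus affine independence of the harm functions does not suffice for the faster rate.

## 6. CONCLUSION

We have determined the cost of limiting a sensor's myopic damage separately for every user of a map. For rational-valued harm functions on finitely many levels, constant damage is compatible with sublinear information loss exactly when the family is finite. The optimal rate then depends on whether the expected harms are constrained only in pairs.

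The results suggest a concrete design: a center that protects all exceedance users obtains the best possible rate in $T$, and protecting users of the mean as well can change the exponent. We have not optimized the dependence on the size of the family, and our upper bounds do not cover irrational harm values. Both questions remain open.
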